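\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\wpi}{\widehat{\pi}}
\newcommand{\wG}{\widehat{G}}
\newcommand{\wI}{\widehat{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\begin{document}
\begin{center}
{\Large\sc The exact cost of an unknown window\\ in the estimation of\\ the proportion of null hypotheses}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Adaptive multiple testing procedures estimate the proportion $\pi_0$ of true null hypotheses from a window of p-values that contains no alternative. If this window is known, one can control the false discovery rate (FDR) and lose only $O(1)$ expected true discoveries with respect to the oracle. We determine the loss when the position of the window is unknown, as in the U-shape setting of Celisse and Robin.

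For $m$ independent tests in regular mixture models, the minimax loss under exact FDR control is of order $\sqrt{m/\log m}$. For finitely many disjoint candidate windows we obtain the sharp constant. With two windows it is an explicit multiple of Bernstein's constant from approximation theory. Every estimator of $\pi_0$ with mean square error $O(1/m)$ is suboptimal, and we give the exact trade-off between accuracy and power.

A leave-$p$-out procedure has bounded loss at each fixed U-shaped density with a flat bottom. Yet no procedure comes close to the best window at all densities. Up to logarithms, the smallest factor in an oracle inequality is $m^{1/3}$ for decreasing densities and $m^{1/2}$ for U-shaped ones.
\end{abstract}

\section*{Introduction}

When $m$ hypotheses are tested at once, the usual error criterion is the false discovery rate of Benjamini and Hochberg \cite{BH},
$$FDR=\E\left[\frac{FP}{1\vee R}\right],$$
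with $R$ rejections, $FP$ of them false. Under independence, the BH procedure at level $\alpha$ has $FDR=\pi_0\alpha$, where $\pi_0$ is the proportion of true nulls. The \emph{oracle} runs it at level $\alpha/\pi_0$. A plug-in multiple testing procedure (MTP) imitates the oracle by means of an estimator $\wpi_0$. The purpose of the estimator is thus to recover true discoveries, and one would like to know how many can be recovered.

The classical estimator \cite{SS,STS} is the height of the histogram of p-values on a window $(\lambda,1]$. It rests on assumption $(\mathbf A)$: the alternative density vanishes near 1. Observed histograms may instead be U-shaped \cite{PC}. For this reason Celisse and Robin \cite{CR} introduced assumption $(\mathbf A')$, under which the alternative density vanishes on some unknown interval. They selected the window by leave-$p$-out (LPO) cross-validation, studied consistency and asymptotic FDR control, and found in simulations that the power was close to that of the oracle.

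Nguyen and Matias \cite{NM} later proved that this estimator is $\sqrt m$-consistent under further conditions, and Neuvial \cite{Neu} obtained rates for plug-in procedures tuned for mean square error (MSE). The closest work to ours is that of Gao and Roquain \cite{GR}. Their interval-min-Storey estimator takes the lowest height among all intervals of length at least $\epsilon$, and multiplies it by a factor $1+O(1/(\epsilon\sqrt m))$. It gives finite-sample FDR control, and its power approaches that of the best plug-in procedure. Small uniform improvements of many plug-in procedures are given in \cite{IWR}. When the model is known, the optimal procedure is described in \cite{HR} and its limiting power in \cite{NW}. These works do not say how many discoveries \emph{must} be lost because the window is unknown.

We answer this question for regular mixture models. The loss of a procedure is the expected number of true discoveries by which it falls short of the oracle.
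\begin{itemize}
\item Under $(\mathbf A)$, with a window of length at least $\delta$, the minimax loss is bounded. Under $(\mathbf A')$ it is of exact order $\sqrt{m/\log m}$, even if the density is known to be U-shaped (Theorem \ref{rate}).
\item For finitely many disjoint candidate windows, the constant is sharp (Theorem \ref{sharp}). With two windows of lengths $\ell_1,\ell_2$, the local minimax loss is equivalent to
$$\beta_*\,\nu\alpha\,\sqrt{\frac{2}{\pi_0}\Big(\frac1{\ell_1}+\frac1{\ell_2}\Big)\frac{m}{\log m}}\,.$$
Here $\beta_*=0.2801\ldots$ is Bernstein's constant and $\nu$ is the slope of the oracle's power curve at $\alpha$.
\item Accurate estimation and optimal power are incompatible. An MSE of order $1/m$ forces a loss of order at least $\sqrt m$. The optimal constant is out of reach of any estimator with MSE $O(m^{s-1})$, $s<1/2$ (Theorem \ref{tradeoff}).
\item An LPO procedure has bounded loss at each fixed U-shaped density satisfying $(\mathbf A')$ (Theorem \ref{pointwise}). Beyond $(\mathbf A')$, even pointwise oracle inequalities need a polynomial factor. Its exponent is $1/3$ for decreasing densities and $1/2$ for U-shaped ones (Theorem \ref{oracle}).
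\end{itemize}
Except in the third item, the lower bounds are not restricted to plug-in procedures.

The obstruction is that $\pi_0$ is a minimum of several heights, and a minimum is not differentiable. Such functionals have no unbiased estimator \cite{BC,HP}, and reducing the bias inflates the variance \cite{DS}. The remedy of estimating a smooth approximation without bias is due to Lepski, Nemirovski and Spokoiny \cite{LNS}. Cai and Low \cite{CL} met Bernstein's constant in this way, when estimating the $\ell_1$ norm of a long vector. There the variance is affordable because it is averaged over many coordinates. Here the dimension is fixed, and the variance is affordable because lost power is linear in the bias and quadratic in the fluctuations. Our main lower bound continues the FDR analytically to complex perturbations of the density.

Section 1 sets up the model and builds two estimators with finite-sample FDR control. Section 2 contains the bounds on the loss, and Section 3 discusses their scope. Two technical proofs are given in the Appendix.

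\section{Estimation of the proportion under exact FDR control}

\subsection{Mixture model and loss}

Each hypothesis is null with probability $\pi_0>0$, independently of the others, and null p-values are uniform. The p-values $P_1,\dots,P_m$ are i.i.d. with density
$$g=\pi_0+f,\qquad f=(1-\pi_0)f_1,$$
where $f_1$ is the alternative density. Let $G$ be their distribution function and $\wG$ its empirical version. By a \emph{model} we mean such a mixture with $\operatorname{ess\,inf}f=0$, so that $g$ determines $\pi_0$. This holds under $(\mathbf A)$ and $(\mathbf A')$. A density is \emph{U-shaped} if it is nonincreasing and then nondecreasing, the second part being possibly empty.

Fix $\alpha,\kappa\in(0,1)$ and $\bar\kappa\in[\kappa,1]$. A \emph{window} is an interval of positive length in $(\kappa,1]$. An MTP rejects the p-values that are at most a threshold $T\in[0,\bar\kappa]$, which is any measurable, possibly randomized, function of the data. The choice $\bar\kappa=1$ allows all thresholds. A smaller $\bar\kappa$ excludes the right branch of a U-shaped density from rejection.

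An MTP is \emph{valid} if $FDR\le\alpha$ in every model. It is \emph{strongly valid} if $FDR\le\alpha$ for every set $\mathcal H_0$ of true nulls, whenever the null p-values are i.i.d. uniform and independent of the others. Our lower bounds require only validity, and our procedures are strongly valid.

A fixed threshold $t$ yields on average $mS(t)$ true discoveries, with limiting FDR $Q(t)$, where
$$S(t)=G(t)-\pi_0t,\qquad Q(t)=\pi_0t/G(t),\qquad Q(0)=0 .$$

\begin{defn}[Regular models]
For $K\ge1$, $\cR_K$ is the set of models with $\pi_0\geq 1/K$ for which there is $t^*$ with $Q(t^*)=\alpha$ and the following properties.
\begin{enumerate}
\item[(R1)] The interval $J=[t^*-1/K,t^*+1/K]$ lies in $[1/K,\kappa]$. On $J$, $g$ is $C^1$, $g$ and $|g'|$ are at most $K$, and $Q'$ and $S'$ are at least $1/K$.
\item[(R2)] With $\nu=S'(t^*)/Q'(t^*)$ and $L=S-\nu Q$,
$$L(t)\le L(t^*)-(t-t^*)^2/K\qquad\text{for all }t\in[0,\bar\kappa].$$
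\end{enumerate}
A model is regular if it belongs to some $\cR_K$. The loss of an MTP with $TP$ true discoveries is then
$$\Delta_m(T,g)=mS(t^*)-\E[TP].$$
\end{defn}

\noindent\textit{Remark:} Condition (R2) says that the curve $(Q,S)$ lies strictly below its tangent at $t^*$. If the curve rises above this tangent, randomizing between two thresholds beats the oracle by order $m$ \cite{NW}, and the oracle is no longer the right benchmark. Under (R2), $mS(t^*)$ is within $O(1)$ of the power of the oracle and of the best MTP that knows $g$ (Section \ref{decomposition}).

\medskip
Below, $c$ and $C$ are positive constants that may change from line to line. They depend on $\alpha,\kappa,K$ and on the fixed ingredients of each construction, but not on $m$. Let $\cN_\rho(g_0)$ be the set of models $g$ that are proportional to $g_0$ on $[0,\kappa]$ and satisfy $\|g/g_0-1\|_\infty\le\rho$. The next lemma is proved in the Appendix. Its second part concerns the family of alternatives simulated in \cite[Section 3.1.1]{CR}.

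\begin{lem}\label{regular}
(i) If $g_0$ is regular, then $\cN_\rho(g_0)\subset\cR_K$ for some $K$ and all small $\rho$. On this set $\pi_0$, $t^*$ and $\nu$ vary by $O(\rho)$.

(ii) Let $f_1(t)=(r/\kappa)(1-t/\kappa)_+^{r-1}$ and $0<\alpha(1-\pi_0)<\kappa(1-\alpha)\pi_0$. For $r$ large enough, this model is regular for every $\bar\kappa\in[\kappa,1]$.
\end{lem}

\subsection{Plug-in procedures and a leave-$p$-out estimator}

\begin{defn}[Plug-in MTP]
The plug-in MTP of an estimator $\wpi_0>0$ has threshold $T=\max\{t\in[0,\kappa]:\ t\,\wpi_0\le\alpha\wG(t)\}$.
\end{defn}

Call $\wpi_0$ \emph{censored} if it is a symmetric function of $P_1\vee\kappa,\dots,P_m\vee\kappa$. Write $\wpi_{0,i}$, $T_i$ and $R_i$ for the estimator, the threshold and the number of rejections after $P_i$ is replaced by 0. The following fact is standard \cite{BKY,BR,GR}.

\begin{lem}\label{loo}
Let $\wpi_0$ be censored, and let the $m_0$ null p-values be i.i.d. uniform and independent of the others. Then
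$$FDR=\sum_{i\in\mathcal H_0}\E[T_i/R_i],\qquad T_i=\kappa\wedge\frac{\alpha R_i}{m\wpi_{0,i}}\,.$$
Hence the plug-in MTP is strongly valid if $\E[1/\wpi_{0,i}]\le m/m_0$ always holds for $i\in\mathcal H_0$.
\end{lem}
\begin{proof}
For $t\in[P_i,\kappa]$, the inequalities defining $T$ and $T_i$ coincide. So $P_i\le T$ if and only if $P_i\le T_i$, and then $R=R_i$. Integrating over $P_i$ gives the first formula. The second follows from the maximality of $T_i$.
\end{proof}

A \emph{selection rule} maps $m-p$ training values $P_j\vee\kappa$, symmetrically, to a window $\wI$. For a test set $E$ of $p$ indices, let $\wI_E$ be the window selected from the other indices, and $X_E=\sharp\{j\in E:P_j\in\wI_E\}$. Define
\begin{equation}\label{lpo}
\frac1{\wpi_0}=\binom mp^{-1}\sum_{|E|=p}\frac{p\,|\wI_E|}{1+X_E}\,.
\end{equation}
In \cite{CR} the test set scores the windows, whereas here it measures the height of the selected one. Averaging inverse estimators over an auxiliary randomization is also used in \cite{MD}. For $p=m$ and a fixed window, (\ref{lpo}) is the usual interval version of Storey's estimator.

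\begin{prop}\label{lpovalid}
For every selection rule, the plug-in MTP of (\ref{lpo}) is strongly valid.
\end{prop}
\begin{proof}
Fix $i\in\mathcal H_0$, set $P_i=0$, and let $n_E$ be the number of nulls in $E\setminus\{i\}$. Given $\wI_E$, the count $X_E$ dominates a binomial variable with parameters $n_E$ and $|\wI_E|$. Hence $\E[|\wI_E|/(1+X_E)]\le1/(1+n_E)$. By Vandermonde's identity,
$$\sum_{|E|=p}\frac1{1+n_E}=\frac1{m_0}\sum_{k\ge0}\binom{m_0}{k+1}\binom{m-m_0+1}{p-k}\le\frac1{m_0}\binom{m+1}{p+1}.$$
Thus $\E[1/\wpi_{0,i}]\le p(m+1)/((p+1)m_0)\le m/m_0$.
\end{proof}

\subsection{A deconvolution estimator of $\pi_0$}\label{deconv}

\subsubsection{Band-limited approximation of the minimum}

Let $I_1,\dots,I_N$, $N\ge2$, be disjoint windows of lengths $\ell_1,\dots,\ell_N$. We identify $x\in\mathbb R^N$ with the function $\sum_jx_j\ind_{I_j}$, and use the Euclidean norm $\|x\|^2=\sum_j\ell_jx_j^2$. Put $\min x=\min_jx_j$. Let
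$$\cX=\Big\{x:\ \sum_j\ell_jx_j=0\Big\}$$
be the orthogonal complement of $\ind=(1,\dots,1)$.

A real function $H$ on $\cX$ is \emph{band-limited} if it has an entire extension satisfying $|H(x+iy)|\le C(1+\|x\|+\|y\|)^Ce^{\|y\|}$ for $x,y\in\cX$. By the Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{Hor}, these are exactly the real Fourier transforms of distributions supported in the closed unit ball. Define
\begin{equation}\label{B}
B=\inf\big\{d:\ 0\le H-\min\le d\text{ on }\cX\text{ for some band-limited }H\big\}.
\end{equation}
This constant depends only on $\ell_1,\dots,\ell_N$. It is finite: convolve $\min$ with a band-limited Schwartz kernel of integral one and add a constant. It is positive, since otherwise $\min$ would itself be band-limited, hence smooth.

For $N=2$, let $u$ be an isometric coordinate on the line $\cX$ and $\sigma^2=1/\ell_1+1/\ell_2$. Then $\min x$ is a linear function minus $\sigma|u|/2$. The best uniform error in approximating $|u|$ on $\mathbb R$ by entire functions of exponential type 1 is Bernstein's constant $\beta_*=0.2801\ldots$ (see \cite{Lub,VC}). A one-sided approximation doubles the error, so
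\begin{equation}\label{B2}
B=\beta_*\sqrt{1/\ell_1+1/\ell_2}\qquad(N=2).
\end{equation}

Fix $s\in(0,1/2)$, $\eta\in(0,1/4)$ and a band-limited $H$ with $0\le H-\min\le B+\eta$. Extend it to $\mathbb R^N$ by $H(x+t\ind)=H(x)+t$. Let $\chi$ be a smooth, real, even function on $\cX$ that equals 1 near the unit ball and vanishes outside the ball of radius $1+\eta$. Let $\phi_\omega$ have Fourier transform $\chi(\xi)e^{\omega^2\|\xi\|^2/2}$, and put $H^\omega=\phi_\omega*H$, the convolution being along $\cX$. For $Z$ standard Gaussian in $\cX$, taking Fourier transforms gives
\begin{equation}\label{unbiased}
\E H^\omega(y+\omega Z)=H(y).
\end{equation}
For $v\ge3$ put $k_v=(1-2\eta)\sqrt{s\log v/v}$ and
$$\Psi_v(y)=\frac1{\eta k_v}\int_{(1-\eta)k_v}^{k_v}\frac{H^{k\sqrt v}(ky)}{k}\,dk .$$
The average over $k$ makes $\Psi_v$ vary slowly with $v$, uniformly in $y$.

\begin{lem}\label{psi}
Uniformly in $y\in\mathbb R^N$ and $v\ge3$,
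$$|\Psi_v(y)-\min y|\le Cv^{(1+s)/2},\quad|\partial_v\Psi_v(y)|\le Cv^{(s-1)/2},\quad\|\nabla^3\Psi_v(y)\|\le Cv^{s/2-1},$$
and
$$0\le\E\Psi_v(y+\sqrt vZ)-\min y\le b_v:=\frac{B+\eta}{1-3\eta}\sqrt{\frac v{s\log v}}\,.$$
\end{lem}
\begin{proof}
The last claim follows from (\ref{unbiased}), because $0\le H(ky)/k-\min y\le(B+\eta)/k$.

The Fourier transforms of $\phi_\omega$, $\partial_\omega\phi_\omega$ and $\nabla^3\phi_\omega$ are supported in the ball of radius $1+\eta$. Bounding finitely many of their derivatives shows that the $L^1$ norms of these three functions, with weight $1+\|x\|$, are at most
$$M_\omega=C(1+\omega)^Ce^{(1+\eta)^2\omega^2/2}.$$
Their integrals are $1$, $0$ and $0$. Moreover $|H(y-x)-\min y|\le C(1+\|x\|)$. So $|H^\omega-\min|$, $|\partial_\omega H^\omega|$ and $\|\nabla^3H^\omega\|$ are at most $CM_\omega$.

For $\omega\le k_v\sqrt v$, the product of $M_\omega$ and any fixed power of $\log v$ is $O(v^{s/2})$. This gives the first and third bounds. For the second, write $\Psi_v(y)-\min y$ as the average of $k^{-1}(H^{k\sqrt v}-\min)(ky)$. Differentiate the prefactor, the limits and the integrand, using $\partial_v\log k_v=O(1/v)$ and $\partial_v(k\sqrt v)=O(\sqrt{\log v}/v)$.
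\end{proof}

\subsubsection{Estimation procedure}

Fix $\gamma\in(s,1/2)$ and a constant $C_0\geq1$.

\medskip\noindent\textbf{Procedure:}
\begin{enumerate}
\item Compute the heights $Y_j=\sharp\{i:P_i\in I_j\}/\ell_j$ and set $\widehat v=3\vee\min Y$.
\item Compute $M=\Psi_{\widehat v}(Y)+\widehat v^{\,\gamma}$.
\item Return $\wpi_0=(C_0\vee M)/m$.
\end{enumerate}
This estimator is censored. Let $\cA$ be the set of models in which $f$ vanishes on at least one of $I_1,\dots,I_N$. For any estimator, write $U=\pi_0/\wpi_0$ and $U_1=\pi_0/\wpi_{0,1}$.

\begin{prop}\label{estimator}
For $C_0$ large enough, independently of $m$, the plug-in MTP of this estimator is strongly valid. Moreover, uniformly over the models of $\cA$ with $\pi_0\ge1/K$,
$$1-\E U_1\le\frac{B+\eta}{1-3\eta}\cdot\frac{1+o(1)}{\sqrt{s\pi_0\,m\log m}}\,,$$
and $\E(\wpi_0-\pi_0)^2$, $\E(U-1)^2$ and $\E(U_1-1)^2$ are $O(m^{s-1})$.
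\end{prop}
\begin{proof}
\emph{Moments.} Suppose that $n\ge3$ of the p-values are i.i.d. uniform and the others are fixed. Then $Y=A+\sum_{i\le n}\xi_i$, where $A$ has nonnegative coordinates and the $\xi_i$ are i.i.d., bounded, with mean $\ind$. For $x\in\cX$, the scalar product $\langle x,\xi_i\rangle$ is the value of $x$ at a uniform point. So the projection of $\xi_i$ on $\cX$ has identity covariance.

Put $a=\min A$, $\bar n=n+a$ and $\zeta=\max_j|Y_j-A_j-n|$. Then $|\min Y-\bar n|\le\zeta$ and $|\widehat v-\bar n|\le\zeta$. Hoeffding's inequality gives $\P(\zeta>t)\le Ce^{-ct^2/n}$.

The function $\Psi_n$ is linear in the direction $\ind$. Replacing the projections of the $\xi_i$ one at a time by Gaussian vectors (Lindeberg's method) therefore changes $\E\Psi_n(Y)$ by at most $Cn\sup\|\nabla^3\Psi_n\|\le Cn^{s/2}$. Next, $|v^q-n^q|\le n^{q-1}|v-n|$ for $0<q<1$. So Lemma \ref{psi} gives
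$$|\Psi_{\widehat v}(Y)-\Psi_n(Y)|\le Cn^{(s-1)/2}(a+\zeta),$$
and likewise $\E\widehat v^{\,\gamma}=\bar n^\gamma+O(1)$. With the last claim of Lemma \ref{psi}, we get
\begin{equation}\label{mean}
\E M=\bar n+\bar n^\gamma+b+O\big(n^{s/2}+n^{(s-1)/2}a\big)\qquad\text{for some }b\in[0,b_n].
\end{equation}
The first bound of that lemma also gives
\begin{equation}\label{dev}
|M-\bar n|\le C\big(\zeta+\bar n^{(1+s)/2}\big).
\end{equation}
In particular $\P(M<\bar n/2)\le Ce^{-c\bar n}$ for large $n$.

\emph{Validity.} Let $M'=1\vee M$. We have the identity
$$\frac{\bar n^2}{M'}=\bar n-(M'-\bar n)+\frac{(M'-\bar n)^2}{M'}\,.$$
By (\ref{dev}), the last term has expectation $O(\bar n^s)$. Also $\bar n^2/(n+1)\ge2\bar n-(n+1)=\bar n+a-1$. Hence, by (\ref{mean}),
$$\bar n^2\Big(\frac1{n+1}-\E\frac1{M'}\Big)\ge a-1+\bar n^\gamma-C\bar n^s-Cn^{(s-1)/2}a .$$
Since $\gamma>s$, there is $n_1\geq3$ such that the right side is nonnegative for all $n\ge n_1$ and all $A$. Take $C_0\ge n_1$. Then $\E[1/(C_0\vee M)]\le1/(n+1)$ for every $n\ge0$, the case $n<n_1$ being trivial. Condition on the alternative p-values and apply Lemma \ref{loo} with $n=m_0-1$.

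\emph{Models of $\cA$.} Condition on the set of nulls and on the alternative p-values. Almost surely $a=0$. The number $n$ is binomial with parameters $(m,\pi_0)$ for $\wpi_0$, and $(m-1,\pi_0)$ for $\wpi_{0,1}$. Outside an event of probability $O(e^{-cm})$ we have $n\geq m\pi_0/2$ and $M\ge m\pi_0/4$. On the exceptional event, $M$, $U$ and $U_1$ are $O(m)$. The second-moment bounds now follow from (\ref{dev}). Since $m^\gamma=o(b_m)$, (\ref{mean}) and the concentration of $n$ give $m\E\wpi_{0,1}\le m\pi_0+(1+o(1))b_{m\pi_0}$. Jensen's inequality, $\E U_1\ge\pi_0/\E\wpi_{0,1}$, concludes the proof.
\end{proof}

\section{Asymptotic results}

\subsection{Decomposition of the loss}\label{decomposition}

Given the p-values, hypothesis $i$ is null with probability $\pi_0/g(P_i)$. So $FDR=\E\Phi_g$, where
$$\Phi_g=\frac1{1\vee R}\sum_{i:\,P_i\le T}\frac{\pi_0}{g(P_i)}\in[0,1].$$
The next lemma, proved in the Appendix, shows that the loss is linear in the unused part of the FDR and quadratic in the fluctuations of the threshold.

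\begin{lem}\label{expansion}
For every $g\in\cR_K$ and every MTP,
$$cm\,\E(T-t^*)^2-C\ \le\ \Delta_m-\nu m(\alpha-FDR)\ \le\ Cm\,\E(T-t^*)^2+C,$$
and $\E(\Phi_g-\alpha)^2\le C\,\E(T-t^*)^2+C/m$.
\end{lem}

If $FDR\le\alpha$ at $g$, it follows that $\Delta_m\ge-C$ and
\begin{gather}
0\le\alpha-\E\Phi_g\le(\Delta_m+C)/(\nu m),\label{c1}\\
\E(T-t^*)^2+\E(\Phi_g-\alpha)^2+\P(T>\kappa)\le C(\Delta_m+C)/m .\label{c2}
\end{gather}

\begin{lem}\label{plugin}
Let $g\in\cR_K$. Every plug-in MTP satisfies
\begin{equation}\label{local}
\E(T-t^*)^2\le C\,\E[(U-1)^2\wedge1]+C/m\le C'\,\E(\wpi_0-\pi_0)^2+C/m .
\end{equation}
If the estimator is censored, then
\begin{equation}\label{upper}
\Delta_m\le\nu\alpha m(1-\E U_1)+Cm\big[\E(U-1)^2+\E(U_1-1)^2\big]+C .
\end{equation}
\end{lem}
\begin{proof}
By (R1), $Q'\ge1/K$ on $J$. To the right of $J$, (R2) and the monotonicity of $S$ give $Q\ge\alpha+c$. The inequality defining $T$ reads $Q(t)\le\alpha U\wG(t)/G(t)$. Let $d=|U-1|+\|\wG-G\|_\infty$. If $d$ is small, the right side is $\alpha+O(d)$ for $t\ge t^*-1/K$, so $|T-t^*|\le Cd$. Otherwise use $|T-t^*|\le1$. Since $\E\|\wG-G\|_\infty^2\le C/m$, this proves (\ref{local}). The same argument applies to $T_1$ and $U_1$.

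By Lemma \ref{loo} and symmetry,
$$FDR=m\pi_0\,\E[T_1/R_1]\ge\alpha\E U_1-\alpha\E[U_1\ind_{\{T_1=\kappa\}}].$$
Now $U_1\le2+(U_1-1)^2$ and $\P(T_1=\kappa)\le K^2\E(T_1-t^*)^2$. Inserting these bounds in Lemma \ref{expansion} gives (\ref{upper}).
\end{proof}

In particular the oracle, for which $U=U_1=1$, has $|\Delta_m|\le C$. For a window $I$, put
$$\bar f(I)=\frac1{|I|}\int_If,\qquad W_m(I)=m\bar f(I)+\frac1{|I|}\,.$$

\begin{lem}\label{lpopower}
Let $g\in\cR_K$ and $p\ge m/2$. Suppose that a selection rule satisfies $W_m(\wI)\le w$ with probability at least $1-1/m$, also when one training value is replaced by 0. Then the plug-in MTP of (\ref{lpo}) has $\Delta_m\le Cw$. In particular, a fixed window $I$ gives $\Delta_m\le CW_m(I)$.
\end{lem}
\begin{proof}
Condition on $\wI_E=I$ and let $q=|I|(\pi_0+\bar f(I))$. The term of $U$ or $U_1$ indexed by $E$ is
$$U_E=\frac{\pi_0}{\pi_0+\bar f(I)}\cdot\frac p{n+1}\cdot V,\qquad V=\frac{(n+1)q}{1+X},$$
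where $X$ is binomial with parameters $(n,q)$ and $n\in\{p-1,p\}$. We have $\E V=1-(1-q)^{n+1}$. Using $\E\prod_{j\le k}(X+j)^{-1}\le((n+1)q)^{-k}$ for $k=2,3$, we also get $\E V^2\le2\wedge\big(1+3/((n+1)q)\big)$. So $1-\E U_E$ and $\E(U_E-1)^2$ are at most $C(1\wedge W_m(I)/m)$. Integrate over the training values, average over $E$ by convexity, and apply (\ref{upper}), noting that $w\ge1$.
\end{proof}

\subsection{A lower bound for all valid procedures}

We return to the windows $I_1,\dots,I_N$ of Section \ref{deconv}. For a regular model define
$$\mathfrak c(g)=\nu\alpha B/\sqrt{\pi_0}\,.$$
Let $g_0$ be a regular model in which $f$ vanishes on all the windows. In this subsection $\pi_0$ and $\nu$ refer to $g_0$. For small $x\in\cX$, the density $g_x=g_0+x$ is a model of $\cA$ with null proportion $\pi_0+\min x$. We write $\E_x$ and $\Phi_x$ for the corresponding quantities.

\begin{prop}\label{lower}
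Let $\rho>0$ be small, consider a valid MTP for each $m$, and put $\bar\Delta_m=\sup_{\|x\|\le\rho}\Delta_m(T,g_x)$. Let $\omega_m\to\infty$ with $\omega_m^2\le\log m$, and suppose that
\begin{equation}\label{budget}
\sup_{\|x\|\le\rho}m\,\E_x(T-t^*(g_x))^2=O\big(e^{\omega_m^2}\big).
\end{equation}
Then $\liminf_m\omega_m\bar\Delta_m/\sqrt m\ge\mathfrak c(g_0)$. For $\omega_m^2=\frac12\log m$, this holds without assumption (\ref{budget}).
\end{prop}
\begin{proof}
Write $\omega=\omega_m$, and pass to a subsequence along which $\omega\bar\Delta_m/\sqrt m$ tends to its lower limit $A$. We may assume $A<\infty$. Then $\bar\Delta_m=O(\sqrt m)$, so (\ref{c2}) implies (\ref{budget}) along the subsequence when $\omega^2=\frac12\log m$. All bounds below are uniform in $x$, by Lemma \ref{regular}(i).

For $z$ in the complexification of $\cX$, define the polynomials
$$h(z)=\E_0\Big[(\Phi_0-\alpha)\prod_{j=1}^m\Big(1+\frac{z(P_j)}{\pi_0}\Big)\Big],\qquad H_m(z)=-\frac{\pi_0}{\alpha\varepsilon}\,h(\varepsilon z),\qquad\varepsilon=\frac{\sqrt{\pi_0}}{\omega\sqrt m}\,.$$
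For small real $x$ we have $h(x)=\E_x\Phi_0-\alpha$. We show that a subsequence of $H_m$ converges to a competitor in (\ref{B}).

\emph{Real arguments.} The difference $\Phi_x-(1+\min x/\pi_0)\Phi_0$ vanishes when $T\le\kappa$, and is always $O(\|x\|)$. By (\ref{c1}) and (\ref{c2}), both $\alpha-\E_x\Phi_x$ and $\P_x(T>\kappa)$ are $O(m^{-1/2})$. Therefore
$$h(x)=-(\alpha-\E_x\Phi_x)-\frac\alpha{\pi_0}\min x+O\big(\|x\|^2+\|x\|m^{-1/2}\big).$$
Put $d=A\sqrt{\pi_0}/(\nu\alpha)$. Using (\ref{c1}) again, and $\nu(g_x)=\nu+O(\|x\|)$, we obtain
\begin{equation}\label{real}
-o(1)\le H_m(x)-\min x\le d+o(1)\qquad\text{uniformly for }\|x\|\le\omega^8 .
\end{equation}

\emph{Complex arguments.} For $x,y\in\cX$ with $x$ small,
$$h(x+iy)=\E_x\Big[(\Phi_0-\alpha)\prod_{j=1}^m\Big(1+\frac{iy(P_j)}{g_x(P_j)}\Big)\Big].$$
The squared modulus of the product has expectation $(1+\int y^2/g_x)^m$. By the Cauchy--Schwarz inequality, Lemma \ref{expansion} and (\ref{budget}),
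$$|h(x+iy)|\le C\Big(\frac{e^{\omega^2/2}}{\sqrt m}+\|x\|\Big)\exp\Big(\frac{m\|y\|^2}{2(\pi_0+\min x)}\Big).$$
After rescaling, this gives
\begin{equation}\label{complex}
|H_m(x+iy)|\le C\omega e^{\omega^2}\qquad\text{for }\|x\|\le\omega^8,\ \|y\|\le\omega^2 .
\end{equation}

\emph{Interpolation.} Fix $\tau>1$. Let $u\in\cX$ be a unit vector and $\|x\|\le\omega^8/2$. Consider
$$F(\zeta)=\frac{H_m(x+\zeta u)}{\zeta+i}\,\exp\big(i\tau\zeta-\zeta^2/\omega^{12}\big)$$
on the rectangle $|\mathrm{Re}\,\zeta|\le\omega^8/2$, $0\le\mathrm{Im}\,\zeta\le\omega^2$. On the lower side, $|F|\le C(1+\|x\|)$ by (\ref{real}). By (\ref{complex}), $|F|\le C\omega e^{(1-\tau)\omega^2}$ on the upper side and $|F|\le C\omega e^{\omega^2-\omega^4/4}$ on the vertical sides. These two bounds tend to 0. Apply the maximum principle at $\zeta=i\|y\|$, with $y=\|y\|u$. For large $m$ and $\|y\|\le\omega^2$ it yields
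$$|H_m(x+iy)|\le C(1+\|x\|)(1+\|y\|)\,e^{\tau\|y\|},$$
where $C$ does not depend on $\tau$.

\emph{Limit.} By Montel's theorem, a subsequence of $H_m$ converges locally uniformly to an entire function $H$, real on $\cX$. It satisfies the last bound for every $\tau>1$, so it is band-limited. By (\ref{real}), $0\le H-\min\le d$ on $\cX$. Hence $B\le d$, that is, $A\ge\mathfrak c(g_0)$.
\end{proof}

\subsection{Asymptotic optimality of the plug-in MTP}

\begin{thm}\label{sharp}
Let $I_1,\dots,I_N$ be disjoint windows, $N\ge2$, and let $\cA$ be the set of models in which $f$ vanishes on at least one of them.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$ there is a strongly valid plug-in MTP, depending only on $\alpha,\kappa,\epsilon$ and the windows, such that for every $K$ and all large $m$,
$$\Delta_m(T,g)\le(1+\epsilon)\,\mathfrak c(g)\sqrt{\frac{2m}{\log m}}\qquad\text{for all }g\in\cA\cap\cR_K .$$
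\item[(ii)] Let $g_0$ be regular, with $f$ vanishing on all the windows. For all small $\rho>0$,
$$\inf_{T\ \mathrm{valid}}\ \sup_{g\in\cA\cap\cN_\rho(g_0)}\Delta_m(T,g)\ge(1-o(1))\,\mathfrak c(g_0)\sqrt{\frac{2m}{\log m}}\,.$$
\end{enumerate}
\end{thm}
\begin{proof}
Part (ii) is Proposition \ref{lower} with $\omega_m^2=\frac12\log m$. For (i), take the estimator of Section \ref{deconv}. Proposition \ref{estimator} and (\ref{upper}) give, uniformly on $\cA\cap\cR_K$,
\begin{equation}\label{attained}
\Delta_m\le(1+o(1))\frac{\nu\alpha(B+\eta)}{(1-3\eta)\sqrt{\pi_0}}\sqrt{\frac m{s\log m}}+O(m^s).
\end{equation}
The last term is negligible because $s<1/2$. Choose $s$ close to $1/2$ and $\eta$ small.
\end{proof}

Since $\mathfrak c(g)=\mathfrak c(g_0)+O(\rho)$ on $\cN_\rho(g_0)$, the two bounds match as $\rho$ and $\epsilon$ tend to 0. With (\ref{B2}), this gives the formula in the Introduction.

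We can now compare assumptions $(\mathbf A)$ and $(\mathbf A')$. Let $\cA_\delta$ be the set of models in which $f$ vanishes on $(1-\delta,1]$. Let $\cA'_\delta$ be the set of those in which it vanishes on some window of length $\delta$.

\begin{thm}\label{rate}
Let $0<\delta\le(1-\kappa)/2$. For every large enough $K$, as $m\to\infty$,
$$\inf_{T\ \mathrm{valid}}\ \sup_{g\in\cA_\delta\cap\cR_K}\Delta_m(T,g)=O(1),\qquad\inf_{T\ \mathrm{valid}}\ \sup_{g\in\cA'_\delta\cap\cR_K}\Delta_m(T,g)\asymp\sqrt{\frac m{\log m}}\,.$$
The second statement remains true if $g$ is also required to be U-shaped. Both upper bounds are attained by strongly valid procedures.
\end{thm}
\begin{proof}
The first statement follows from Proposition \ref{lpovalid} and Lemma \ref{lpopower}, with the fixed window $(1-\delta,1]$.

For the second, divide $(\kappa,1]$ into equal windows of length at most $\delta/2$. Every window of length $\delta$ contains one of them up to endpoints, so Theorem \ref{sharp}(i) gives the upper bound.

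For the lower bound, take the density of Lemma \ref{regular}(ii), subtract a small constant on $(\kappa,1]$, and normalize. By Lemma \ref{regular}(i), the result $g_0$ is regular. Let $I_1,I_2$ be the two halves of $(\kappa,1]$. For small $x$, the densities $g_x$ are U-shaped and lie in $\cA'_\delta\cap\cR_K$ for a fixed $K$. Apply Proposition \ref{lower}.
\end{proof}

\noindent\textit{Remark:} The condition on $\delta$ cannot be relaxed. If $\delta>(1-\kappa)/2$, all windows of length $\delta$ contain a common window, and the loss is again bounded.

\begin{thm}\label{tradeoff}
In the setting of Theorem \ref{sharp}(ii), let $\wpi_0$ be any estimator whose plug-in MTP is valid. Let $MSE_m$ and $\Delta^*_m$ be the suprema of $\E(\wpi_0-\pi_0)^2$ and of the loss over $\cA\cap\cN_\rho(g_0)$.
\begin{enumerate}
\item[(i)] If $MSE_m=O(1/m)$, then $\liminf_m\Delta^*_m/\sqrt m>0$.
\item[(ii)] If $MSE_m=O(m^{s-1})$ with $0<s<1/2$, then
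$$\Delta^*_m\ge(1-o(1))\,\mathfrak c(g_0)\sqrt{\frac m{s\log m}}\,.$$
For every $\epsilon>0$ and $\rho$ small enough, some such estimator attains this bound within a factor $1+\epsilon$.
\end{enumerate}
\end{thm}
\begin{proof}
In case (ii), (\ref{local}) gives (\ref{budget}) with $\omega_m^2=s\log m$, and Proposition \ref{lower} applies. The bound is attained by Proposition \ref{estimator} and (\ref{attained}).

In case (i), (\ref{budget}) holds for every sequence $\omega_m\to\infty$. Suppose that $\Delta^*_m/\sqrt m\to0$ along a subsequence. Then $\omega_m\Delta^*_m/\sqrt m\to0$ along it for some slowly diverging $\omega_m$, which contradicts Proposition \ref{lower}.
\end{proof}

\noindent\textit{Remark:} Part (i) covers the interval-min-Storey estimator of \cite{GR} with cap $\kappa$ and fixed tuning parameters, when its minimal length is at most $\min_j\ell_j$ and its floor is below $\pi_0$. Its error is then $O(\|\wG-G\|_\infty+m^{-1/2})$. Its worst-case loss is thus of larger order than that of Theorem \ref{sharp}(i).

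\subsection{Pointwise loss and oracle inequalities}

The least favourable densities above depend on $m$. At a fixed density with a flat bottom, cross-validation does as well as the oracle, up to a constant number of discoveries.

\begin{thm}\label{pointwise}
There is a strongly valid LPO procedure with $\Delta_m(T,g)=O(1)$ for every regular U-shaped model in which $f$ vanishes on some window.
\end{thm}
\begin{proof}
Take $p=\lceil m/2\rceil$ and divide $(\kappa,1]$ into $\lceil m^{1/8}\rceil$ equal bins. Keep the bins on which the training histogram, normalized as a density, is within $m^{-1/4}$ of its lowest value. Let $\wI$ be the middle third of their convex hull.

By Hoeffding's inequality, for large $m$ and with probability at least $1-1/m$, every height is within $m^{-1/3}$ of the mean of $g$ on its bin. This remains true if one value is replaced by 0. The set $\Lambda=\{t>\kappa:f(t)=0\}$ is an interval, and on $(\kappa,1]$ the function $f$ is bounded away from 0 outside any neighbourhood of $\Lambda$. So, on this event and for large $m$, all bins inside $\Lambda$ are kept, and all kept bins lie in a prescribed neighbourhood of $\Lambda$. Hence $\wI\subset\Lambda$ and $W_m(\wI)\le4/|\Lambda|$. Apply Lemma \ref{lpopower}.
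\end{proof}

For a general density, put $W_m^*(g)=\inf_IW_m(I)\geq1$, the infimum being over all windows. By Lemma \ref{lpopower}, a well-chosen fixed window loses $O(W^*_m(g))$ discoveries. A sequence of MTPs satisfies an \emph{oracle inequality with factor $r_m\ge1$} on a class if
$$\Delta_m(T,g)=O\big(r_mW_m^*(g)\big)\qquad\text{for each }g\text{ in the class}.$$
The implied constant may depend on $g$. Let $\mathcal D$ and $\mathcal U$ be the classes of regular models with nonincreasing and U-shaped density, respectively.

\begin{thm}\label{oracle}
(i) No valid procedures satisfy an oracle inequality with factor $o(m^{1/3})$ on $\mathcal D$, or with factor $o(\sqrt{m/\log m})$ on $\mathcal U$.

(ii) Strongly valid LPO procedures achieve the factors $m^{1/3}\log m$ on $\mathcal D$ and $m^{1/2}\log m$ on $\mathcal U$.
\end{thm}
\begin{proof}
(i) Suppose that such an inequality holds. We first make it uniform by a category argument. Let $g_0$ be the density of Lemma \ref{regular}(ii), with null proportion $\pi_0$. Let $\mathcal S$ be the set of right-continuous functions $\psi:(\kappa,1)\to[0,\rho]$ that are nondecreasing (for $\mathcal D$) or quasi-concave (for $\mathcal U$), extended by 0 on $[0,\kappa]$. It is complete for the uniform norm. For small $\rho$, the models
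$$g^\psi=\frac{g_0-\psi}{1-\int\psi},\qquad\text{with null proportion }\ \frac{\pi_0-\sup\psi}{1-\int\psi},$$
belong to the class and to a common $\cR_K$.

For each $m$, both $\Delta_m(T,g^\psi)$ and $W_m^*(g^\psi)$ are continuous in $\psi$. So the sets $\{\psi:\Delta_m\le kr_mW^*_m\text{ for all }m\}$, $k\in\mathbb N$, are closed, and they cover $\mathcal S$. By Baire's theorem, one of them contains an open ball, with centre $\psi$ say. For small $\epsilon$, the function $\psi'=\psi\wedge(\sup\psi-2\epsilon)_+$ equals its supremum on a window $\Lambda=[\lambda,\mu)$, where $\mu=1$ in the case of $\mathcal D$. Then $\psi_1=\psi'+\epsilon\ind_\Lambda$ lies in the ball, and $\sup\psi_1<\rho$. Put $g_1=g^{\psi_1}$.

\emph{The class $\mathcal U$.} Let $I_1,I_2$ be the halves of $\Lambda$. For small $x\in\cX$, the densities $g_1+x$ come from functions in the ball, and $W_m^*(g_1+x)\le2/|\Lambda|$. Their losses are therefore uniformly $O(r_m)$. This contradicts Proposition \ref{lower}.

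\emph{The class $\mathcal D$.} We use a two-point argument in the manner of Brown and Low \cite{BL}. Let $\theta=m^{-1/3}$, $\psi_2=\psi_1+\theta\ind_{[1-\theta,1)}$ and $g_2=g^{\psi_2}$. For large $m$, $\psi_2$ is in the ball.

Since $W_m^*(g_1)=O(1)$, (\ref{c2}) gives $\E_{g_1}(\Phi_{g_1}-\alpha)^2=o(\theta^2)$. Also $\int(g_2-g_1)^2/g_1=O(\theta^3)=O(1/m)$, so the likelihood ratio of the sample has bounded second moment under $g_1$. By the Cauchy--Schwarz inequality,
$$\E_{g_2}\Phi_{g_1}=\alpha+o(\theta).$$
Since $W_m^*(g_2)\le1/\theta$, the loss at $g_2$ is $o(m\theta)$. So (\ref{c1}) and (\ref{c2}) give
$$\E_{g_2}\Phi_{g_2}=\alpha+o(\theta),\qquad\P_{g_2}(T>\kappa)=o(\theta).$$
But on $\{T\le\kappa\}$,
$$\Phi_{g_2}=\Big(1-\frac\theta{\pi_0-\sup\psi_1}\Big)\Phi_{g_1}\le(1-\theta)\Phi_{g_1}.$$
Hence $\alpha\le(1-\theta)\alpha+o(\theta)$, a contradiction.

(ii) Take $p=\lceil m/2\rceil$ and write $W=W_m^*(g)$. We may assume $W\le m^{2/3}$, since $\Delta_m\le m$. Call grid windows the intervals $(\lambda,\mu]$ with endpoints among the $\kappa+(1-\kappa)j/m$, $0\le j\le m$. Let $F(I)$ be the training frequency of $I$, $G(I)$ its probability, and $e_m=m^{-1/2}\log m$. By Bernstein's inequality, for large $m$ and with probability at least $1-1/m$,
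$$\big|\sqrt{F(I)}-\sqrt{G(I)}\big|\le e_m\qquad\text{for all grid windows},$$
also when one value is replaced by 0. Let $\wI$ minimize $(\sqrt{F(I)}+2e_m)/\sqrt{|I|}$ over a set of candidate grid windows. On this event, every candidate $I$ satisfies
$$\sqrt{\pi_0+\bar f(\wI)}+e_m|\wI|^{-1/2}\le\sqrt{\pi_0+\bar f(I)}+3e_m|I|^{-1/2}.$$
If $W_m(I)\le w\le Cm^{2/3}$, the right side is at most $\sqrt{\pi_0}+Ce_m\sqrt w$. Then
\begin{equation}\label{select}
1/|\wI|\le Cw,\qquad W_m(\wI)\le C\sqrt{mw}\,\log m .
\end{equation}
Choose a window $I^\circ$ with $W_m(I^\circ)\le2W$. Its length is at least $m^{-2/3}/2$. So it contains a grid window $I'$ of at least half its length, and $W_m(I')\le4W$.

For $\mathcal U$, let all grid windows be candidates. Then (\ref{select}) with $I=I'$ gives $W_m(\wI)\le CW\sqrt m\log m$.

For $\mathcal D$, let the candidates be the grid windows that end at 1 and have length at most $m^{-1/3}$. By monotonicity, we may take $I^\circ$ and $I'$ to end at 1. If $|I^\circ|<m^{-1/3}$, then $I'$ is a candidate and $W\ge m^{1/3}/2$, so (\ref{select}) gives $W_m(\wI)\le CWm^{1/3}\log m$. Otherwise every candidate has $m\bar f(I)\le2W$. The first part of (\ref{select}), applied to the longest candidate, then gives $W_m(\wI)\le C(W+m^{1/3})$.

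In all cases Lemma \ref{lpopower} concludes the proof.
\end{proof}

\section{Discussion}

For estimation, assumptions $(\mathbf A)$ and $(\mathbf A')$ are equally easy as far as rates go: with a window of given length, both allow the rate $m^{-1/2}$. For testing under exact FDR control they differ, since the minimax loss rises from $O(1)$ to order $\sqrt{m/\log m}$. Two candidate windows already cause the full rate. Theorem \ref{pointwise} supports, for a different LPO procedure, the near-oracle power seen in the simulations of \cite{CR}. Theorem \ref{rate} shows that a bounded loss cannot hold uniformly for any valid procedure.

The lower bounds use FDR control only at the densities appearing in their proofs, which are all proportional to one density on $[0,\kappa]$. Suppose that this density is nonincreasing on $[0,\kappa]$. Then replacing any set of rejected p-values in $[0,\kappa]$ by the same number of smallest p-values can only improve both FDR and power. So the bounds on the loss also hold for arbitrary rejection sets within $[0,\kappa]$.

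Several points remain open. The sharp constant is proved for finitely many disjoint windows, and is explicit only for two. For the full class $\cA'_\delta$ we have the order in $m$, but not the dependence on $\delta$. Theorem \ref{oracle} leaves logarithmic gaps. Independence, exactly uniform null p-values and regularity are assumed, and regularity can fail for weak signals. Finally, the estimator of Section \ref{deconv} is a theoretical construction. Its constant $C_0$ is not computed, its gain over the order $\sqrt m$ is a factor $\sqrt{\log m}$, and we make no claim about its behaviour for moderate $m$.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{regular}]
(i) Let $g_0\in\cR_{K_0}$, with interval $J$. On $\cN_\rho(g_0)$, the proportion $\pi_0$ varies by $O(\rho)$. The functions $Q$ and $S$ vary by $O(\rho)$, both uniformly on $[0,1]$ and in $C^2(J)$. Hence $t^*$, $\nu$ and $L$ vary by $O(\rho)$ as well, and (R1) holds with a larger constant. By the definition of $\nu$, $L'(t^*)=0$. At $g_0$ we have $L''(t^*)\le-2/K_0$. So for small $\rho$, $L''\le-1/K_0$ on a fixed neighbourhood of $t^*(g_0)$, and outside it $L$ stays below $L(t^*)$ by a fixed amount. This gives (R2).

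(ii) Let $t_\infty=\alpha(1-\pi_0)/((1-\alpha)\pi_0)<\kappa$. Since $g$ is nonincreasing and strictly decreasing near 0, we have $G>tg$ and $Q'=\pi_0(G-tg)/G^2>0$ on $(0,1]$. As $r\to\infty$, $g\to\pi_0$ and $G(t)\to\pi_0t+1-\pi_0$ locally uniformly on $(0,1]$. So $t^*\to t_\infty$, $Q'(t^*)$ has a positive limit, and $\nu=O(f(t^*))$. On $[t_\infty/2,\kappa)$ and for large $r$,
$$\Big(\log\frac{S'}{Q'}\Big)'=\frac{f'}f+\frac{tg'}{G-tg}+\frac{2g}G\le-\frac{r-1}\kappa+\frac2t<0 .$$
On $[\kappa,1]$, $S'=0$. Thus $L'=Q'(S'/Q'-\nu)$ is positive on $[t_\infty/2,t^*)$ and negative on $(t^*,1]$, and $L''(t^*)<0$.

Finally, $S(t^*)-S(t_\infty/2)\ge(t_\infty/4)f(3t_\infty/4)$ for large $r$. This exceeds $\nu\alpha$, because $f(3t_\infty/4)/f(t^*)\to\infty$. Hence $L\le S(t_\infty/2)<L(t^*)$ on $[0,t_\infty/2]$. For any such $r$, (R1) and (R2) hold with some $K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{expansion}]
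Put
$$\widehat A(t)=\frac1m\sum_{i:\,P_i\le t}\frac{\pi_0}{g(P_i)},\qquad\widehat S=\wG-\widehat A,\qquad\widehat\Phi=\widehat A/\wG\quad(0/0=0).$$
Then $\E[TP]=m\E\widehat S(T)$ and $\Phi_g=\widehat\Phi(T)$. Let $e_G=\wG-G$, $e_A(t)=\widehat A(t)-\pi_0t$ and $D=\|e_G\|_\infty+\|e_A\|_\infty$. Given the p-values, $\widehat A(t)$ is the conditional expectation of $m^{-1}\sharp\{i\in\mathcal H_0:P_i\le t\}$. So the Dvoretzky--Kiefer--Wolfowitz and Jensen inequalities give $\E D^2\le C/m$.

With $G^*=G(t^*)$, define
$$z(t)=1+\frac{\nu\alpha}{G^*}-\Big(1+\frac\nu{G^*}\Big)\frac{\pi_0}{g(t)},$$
$$\Xi(t)=\int_{[0,t]}z\,de_G=\Big(1+\frac{\nu\alpha}{G^*}\Big)e_G(t)-\Big(1+\frac\nu{G^*}\Big)e_A(t),$$
and $\Gamma(t)=L(t^*)+\Xi(t^*)-\widehat S(t)+\nu\widehat\Phi(t)$. Since $\E\,\Xi(t^*)=0$,
$$m\,\E\Gamma(T)=\Delta_m-\nu m(\alpha-FDR).$$
It therefore suffices to prove that, for all $t\in[0,\bar\kappa]$,
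\begin{equation}\label{pathwise}
c(t-t^*)^2-CD^2\le\Gamma(t)\le C(t-t^*)^2+CD^2,\qquad|\widehat\Phi(t)-\alpha|\le C|t-t^*|+CD .
\end{equation}
Both $\Gamma$ and $\widehat\Phi$ are bounded, so we may assume that $D$ is below a small constant. Where $G(t)\ge K^{-3}$, and in particular on $J$, we then have
$$\widehat\Phi=Q+\frac{e_A-Qe_G}G+O(D^2).$$

Let $t\in J$. The bound on $\widehat\Phi$ follows at once, and
$$\widehat S(t)-\nu\widehat\Phi(t)=L(t)+\Xi(t)+O(D|t-t^*|+D^2).$$
Moreover $g(t^*)z(t^*)=L'(t^*)=0$, and $z'$ is bounded on $J$. Integration by parts gives
$$\Xi(t)-\Xi(t^*)=z(t)e_G(t)-\int_{t^*}^tz'e_G=O(D|t-t^*|).$$
So $\Gamma(t)=L(t^*)-L(t)+O(D|t-t^*|+D^2)$. By (R1) and (R2), $L(t^*)-L(t)$ lies between two positive multiples of $(t-t^*)^2$. This proves (\ref{pathwise}) on $J$.

For $t\notin J$ the upper bounds are trivial, and we only need $\Gamma(t)\ge c$. If $G(t)\ge K^{-3}$, then $\Gamma(t)=L(t^*)-L(t)+O(D)\ge K^{-3}-CD$. If $G(t)<K^{-3}$, then $\widehat S(t)\le K^{-3}+D$ and $\widehat\Phi(t)\ge0$, while (R2) at 0 gives $L(t^*)\ge4K^{-3}$. So $\Gamma(t)\ge3K^{-3}-CD$. In both cases $\Gamma(t)\ge c$, because $D$ is small.
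\end{proof}

\end{document}
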